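\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Aid}{A_{\rm id}}
\newcommand{\nbd}{n_{\rm bd}}
\newcommand{\nid}{n_{\rm id}}

\begin{document}
\title{Stabilizability of MIMO Plants by PID With Backward Differences:
A Generic Order Threshold}
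\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stable proportional-integral-derivative loop can become unstable at all small sampling periods
when its derivative is replaced by a backward difference. This note determines up to which plant
order the gains can generically be chosen to avoid this. Consider real plants with $n$ states, $m$
inputs, and $p\le\min\{m,n\}$ outputs, and unrestricted matrix gains. If $n<(3m-2)p$, a generic
plant has gains that stabilize it at all sufficiently small periods. If $n>(3m-2)p$, then for any
bound on the period there is an open set of plants that no gains stabilize at any period within the
bound. The order $n=(3m-2)p$ is generically stabilizable when $m$ is odd or $p=1$, and is left open
otherwise. For the ideal derivative the threshold is $(3m-1)p$, so the backward difference lowers it
by one state per output.
\end{abstract}

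\section{Introduction}
\IEEEPARstart{D}{igital} proportional-integral-derivative (PID) controllers often obtain their
derivative term by subtracting consecutive output samples. Liu, Wu, and Zhang \cite{LWZ} analyzed
this realization for a multi-input multi-output (MIMO) plant $(A,B,C)$ with $n$ states, $m$ inputs,
and $p$ outputs. As the sampling period tends to zero, $n+p$ slow eigenvalues follow the ideal PID
loop, while $p$ fast eigenvalues tend to those of $-CBK_D$. A stable ideal design therefore fails
under fast sampling if $CBK_D$ has spectral radius greater than one. Their criterion tests a given
set of gains. This note asks when gains that pass the test exist.

The fragility of derivative feedback has been studied through $w$-stability \cite{GS} and strong
stability \cite{MVHN,ANM}. These works give parity obstructions and low-order plants for which every
stabilizing design is fragile. Numerical design under constraints on the derivative channel is
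treated in \cite{ANM,TM}, and PID synthesis for classes of MIMO plants in \cite{ST,GO}. The question
of how large a plant a controller structure can handle is classical for static output feedback.
There a generic plant admits arbitrary pole placement if $n<mp$ \cite{Wang,RSW}, and generic
stabilizability fails if $n>mp$ \cite{BA}. We know of no corresponding threshold for sampled PID.

We prove that, for $p\le\min\{m,n\}$ and unrestricted real gain matrices, this threshold is
$(3m-2)p$. Below it, the slow and fast spectra of a generic plant can be placed independently, and
$CBK_D$ can even be made nilpotent. Above it, there is an open set of plants for which no gains work
at any sampling period up to a prescribed bound. For the ideal law the threshold is $(3m-1)p$.
Strictly between the two lie open sets of plants whose poles an ideal PID controller can place
anywhere, but which the backward difference cannot stabilize under fast sampling with any tuning.

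The numbers are suggested by a count. There are $3mp$ gain entries, and the sampled loop has $n+2p$
eigenvalues against $n+p$ for the ideal loop. The count proves neither direction. Stability is an
open condition, so it imposes no equations on the gains. Moreover, the gains must be real and may
be arbitrarily large.

The main contribution is the negative direction. We cluster the plant poles at an unstable point, so
that stability forces algebraic equations on a limit of controllers. We then exclude every such
limit, including those of infinite gain, by a dimension estimate and a sign condition. The positive
direction adapts Wang's dependent compensators \cite{Wang,RSW,LK} to two characteristic polynomials
at once.

Section~\ref{sec:problem} states the design problem, and Section~\ref{sec:main} gives the
thresholds. Section~\ref{sec:examples} contains examples and treats the boundary order.
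Section~\ref{sec:discussion} compares the results with pole placement theory. The proofs are in the
appendices.

\section{Problem Formulation}
\label{sec:problem}

A plant is a real triple $(A,B,C)$ defining
\[
 \dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\R^n,\quad u\in\R^m,\quad y\in\R^p .
\]
Its transfer matrix is $G(s)=C(sI-A)^{-1}B$. A property holds for a \emph{generic} plant if it holds
outside a proper algebraic subset of the space of triples. The gains
$K_P,K_I,K_D\in\R^{m\times p}$ are unrestricted, and $M_D\triangleq CBK_D$. We write $\rho$ for the
spectral radius and $a_+=\max\{a,0\}$.

\subsection{The Ideal Loop}

The ideal law is $u=-K_Py-K_Iz-K_D\dot y$ with $\dot z=y$. It is well posed if
$\det(I+M_D)\ne0$. Then $E=I+BK_DC$ is invertible, and the closed-loop matrix is
\[
 \Aid=\begin{bmatrix}E^{-1}(A-BK_PC)&-E^{-1}BK_I\\ C&0\end{bmatrix}.
\]
A Schur complement gives
\begin{equation}
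 \det(I+M_D)\det(sI-\Aid)=\det(sI-A)\det\bigl(sI+G(s)(K_Ds^2+K_Ps+K_I)\bigr).
 \label{eq:ideal}
\end{equation}

\subsection{The Sampled Loop}

With period $h>0$ and samples $y_k=y(kh)$, the digital controller is
\[
 u_k=-K_Py_k-K_Iz_k-K_D\frac{y_k-y_{k-1}}h,\qquad z_{k+1}=z_k+hy_k ,
\]
and $u_k$ is held on $[kh,(k+1)h)$. Put $\Phi_h=e^{Ah}$ and $\Gamma_h=\int_0^he^{At}\,dt$. The state
$(x(kh),z_k,y_{k-1})$ is propagated by
\[
 \mathcal A_h=\begin{bmatrix}
 \Phi_h-\Gamma_hB(K_P+h^{-1}K_D)C&-\Gamma_hBK_I&h^{-1}\Gamma_hBK_D\\ hC&I&0\\ C&0&0\end{bmatrix}.
\]
With $R_h(\lambda)=\lambda(\lambda-1)K_P+h\lambda K_I+h^{-1}(\lambda-1)^2K_D$, we have
\begin{equation}
 \det(\lambda I-\mathcal A_h)=\det(\lambda I-\Phi_h)
 \det\bigl(\lambda(\lambda-1)I+C(\lambda I-\Phi_h)^{-1}\Gamma_hB\,R_h(\lambda)\bigr).
 \label{eq:sampled}
\end{equation}
We use the following result of \cite[Th.~2]{LWZ} for well-posed loops. If $\Aid$ is Hurwitz and
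$\rho(M_D)<1$, then $\rho(\mathcal A_h)<1$ for all small $h>0$. If $\rho(M_D)>1$, then the sampled
loop is unstable for all small $h>0$.

If $p>\min\{m,n\}$, then $BK_I$ has a nonzero kernel and neither loop can be stable. We therefore
assume throughout that
\[
 1\le p\le\min\{m,n\}.
\]

\paragraph*{Problem statement}
Call a plant \emph{ideally stabilizable} if some gains give a well-posed loop with $\Aid$ Hurwitz.
Call it \emph{digitally stabilizable} if some fixed gains give $\rho(\mathcal A_h)<1$ for all
sufficiently small $h>0$. For which $(n,m,p)$ does a generic plant have these properties?

\section{Main Results}
\label{sec:main}

The answer is expressed by the two orders
\[
 \nbd\triangleq(3m-2)p,\qquad \nid\triangleq(3m-1)p .
\]
We treat the two sides of $\nbd$ and then compare with the ideal law.

\subsection{Joint Assignment of the Slow and Fast Spectra}

The slow and fast spectra both depend on $K_D$. Below $\nbd$, they can nevertheless be chosen
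independently, subject only to well-posedness.

\begin{theorem}
\label{thm:assign}
Let $n<\nbd$. A generic plant has the following property. For all real monic polynomials $\chi$ of
degree $n+p$ and $\phi$ of degree $p$ with $\phi(1)\ne0$, there are real gains such that
\[
 \det(sI-\Aid)=\chi(s),\qquad \det(\lambda I+M_D)=\phi(\lambda).
\]
In particular, a generic plant is digitally stabilizable.
\end{theorem}

\begin{remark}
The choice $\phi(\lambda)=\lambda^p$ sends all fast eigenvalues to zero as $h\to0$. In \cite{LWZ}
this behavior comes from the structural condition $CB=0$. Here it is obtained by tuning, although a
generic $CB$ has full rank, and it leaves the ideal poles free.
\end{remark}

\subsection{Plants That No Gains Stabilize}

The converse concerns the exact sampled loop. It allows the gains to depend on $h$, and it makes no
assumption on well-posedness or on boundary spectra.

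\begin{theorem}
\label{thm:obstruct}
Let $n>\nbd$ and $\bar h>0$. There is a nonempty open set of plants on which
\[
 \rho(\mathcal A_h)\ge1\qquad\text{for all }K_P,K_I,K_D\in\R^{m\times p}\text{ and all }
 h\in(0,\bar h].
\]
\end{theorem}

\begin{remark}
The proof uses only that $R_h$ in \eqref{eq:sampled} is real and has degree at most two. It therefore
also covers trapezoidal and backward rules for the integral term.
\end{remark}

\subsection{Comparison With the Ideal Derivative}

Without the derivative memory there are $p$ fewer eigenvalues, and the threshold rises by $p$.

\begin{theorem}
\label{thm:ideal}
The following statements hold.
\begin{enumerate}
\item If $n<\nid$, then for a generic plant every real monic polynomial of degree $n+p$ equals
$\det(sI-\Aid)$ for some well-posed real gains.
\item If $n>\nid$, there is a nonempty open set of plants that are not ideally stabilizable.
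\end{enumerate}
\end{theorem}

Intersecting the open set of Theorem~\ref{thm:obstruct} with the generic set of
Theorem~\ref{thm:ideal} gives the following separation.

\begin{corollary}
\label{cor:gap}
Let $\nbd<n<\nid$ and $\bar h>0$. There is a nonempty open set of plants for which ideal PID assigns
the closed-loop poles arbitrarily, while no gains stabilize the sampled loop at any
$h\in(0,\bar h]$.
\end{corollary}

Theorem~\ref{thm:assign} and Theorem~\ref{thm:ideal}.1 are proved in Appendix~\ref{app:assign}.
Theorem~\ref{thm:obstruct} and Theorem~\ref{thm:ideal}.2 are proved in Appendix~\ref{app:obstruct}.

\section{Examples and the Boundary Order}
\label{sec:examples}

A scalar plant shows the sign condition used in Theorem~\ref{thm:obstruct}. We then turn to the
order $n=\nbd$ and to small square plants.

\subsection{A Scalar Example}

\begin{example}
For $m=p=1$ we have $\nbd=1$. Consider the second-order plant $G(s)=(s-1)/(s^2-s-2)$, for which
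$M_D=K_D$. The gains $(K_P,K_I,K_D)=(-1,\frac14,-\frac54)$ place all three ideal poles at $-1$.
For any well-posed gains, however, \eqref{eq:ideal} at $s=1$ reads
\[
 (1+K_D)\det(I-\Aid)=-2 .
\]
Every stable ideal design thus has $K_D<-1$ and fails under fast sampling.
\end{example}

This is a parity obstruction of the kind found in \cite{YBL,ANM}. It rests on a point where $G$
vanishes. A generic MIMO plant has no such point, so parity alone does not produce an open set.
Appendix~\ref{app:obstruct} shows that the obstruction can be made to persist under perturbation once
$n>\nbd$.

\subsection{The Boundary Order}

At $n=\nbd$ there are as many gain entries as sampled eigenvalues. When $m$ is odd, a topological
argument still supplies real gains.

\begin{proposition}
\label{prop:boundary}
Let $n=\nbd$, and assume that $m$ is odd or $p=1$. For a generic plant, every real monic polynomial
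of degree $n+p$ equals $\det(sI-\Aid)$ for some real gains with $\rho(M_D)<1$.
\end{proposition}

The proof is in Appendix~\ref{app:boundary}. Together with Theorems~\ref{thm:assign}
and~\ref{thm:obstruct}, it gives an exact criterion.

\begin{corollary}
If $m$ is odd or $p=1$, a generic plant is digitally stabilizable if and only if $n\le(3m-2)p$.
\end{corollary}

\begin{example}
A generic $3\times3$ plant is digitally stabilizable exactly for $3\le n\le21$.
Corollary~\ref{cor:gap} applies at $n=22$ and $n=23$. For $2\times2$ plants, generic digital
stabilizability holds for $2\le n\le7$ and fails for $n\ge9$, and Corollary~\ref{cor:gap} applies at
$n=9$.
\end{example}

For even $m$ and $p\ge2$, we do not decide the single order $n=\nbd$.

\section{Relation to Pole Placement Results}
\label{sec:discussion}

PID can be written as static feedback for an augmented plant. That plant contains integrators and
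shifted copies of the output, so it is not generic, and the theorems of \cite{Wang,BA} do not apply
to it. Results for dynamic compensators \cite{RW,RRW} let the controller poles vary, whereas here
they are fixed at $0$ and $1$.

Several ideas are taken from this literature. Linearization at a dependent compensator comes from
\cite{Wang,RSW,LK}, and Theorem~\ref{thm:ideal}.1 is a direct adaptation of it. Turning
stabilizability into algebraic equations by scaling and compactness comes from \cite{BA}. The use of
vector bundles for transfer matrices goes back to \cite{MH}. The additional work here is to follow
the fast spectrum through limits of infinite gain, and to count those limits without losing the $2p$
controller states. The boundary order is delicate for static feedback too. At $n=mp$ the answer
depends on $m$ and $p$ \cite{BA,EG}, and the case $(m,p)=(3,4)$ was treated only recently \cite{Hao}.

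The positive results give no bound on the gains or on robustness margins. The plants in
Theorem~\ref{thm:obstruct} have tightly clustered unstable poles, and the theorem does not say that
they are typical. Derivative filters with a tunable time constant \cite{ANM,TM} are not covered.

\section{Conclusion}

For $p\le\min\{m,n\}$, generic stabilizability by PID with backward differences holds below the order
$(3m-2)p$ and fails above it. The threshold for ideal PID is larger by $p$. Below the digital
threshold, the fast instability of \cite{LWZ} can generically be tuned away without moving any ideal
pole. Strictly between the thresholds, there are open sets of ideally stabilizable plants for which
fast sampling requires a different realization of the controller.

\appendices
\section{Proofs of Assignment Results}
\label{app:assign}

Let $\nu=\lfloor n/p\rfloor\ge1$. Fix $\nu_1,\dots,\nu_p\in\{\nu,\nu+1\}$ with sum $n$ and
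$\nu_1=\nu$. Let $\HH$ be the space of complex polynomial matrices $P=[D\ \,N]$, with $D$ of size
$p\times p$ and $N$ of size $p\times m$, whose $i$th rows have degrees at most $\nu_i$ and $\nu_i-1$,
respectively. The coefficients of these degrees form the matrices $D_\infty$ and $N_\infty$. We say
that $P$ \emph{represents} a plant if $D_\infty$ is invertible and
\[
 G=D^{-1}N,\qquad \det D(s)=\det D_\infty\det(sI-A).
\]
Then $CB=D_\infty^{-1}N_\infty$. Every real $P$ with $D_\infty$ invertible represents a plant of
order $n$, namely its observer form \cite[Sec.~6.4]{Kailath}. The next lemma transfers generic
properties from $P$ to plants.

\begin{lemma}
\label{lem:fraction}
If $\mathcal U\subset\HH$ is nonempty and Zariski open, then a generic plant is represented by a real
$P\in\mathcal U$.
\end{lemma}

\begin{proof}
A generic plant is minimal, and the vectors $c_iA^k$, $0\le k<\nu_i$, form a basis, where $c_i$ is
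row $i$ of $C$. Expanding each $c_iA^{\nu_i}$ in this basis gives a representation $P_0$ that is a
real rational function of $(A,B,C)$. The unimodular matrices $U$ with $\deg U_{ij}\le\nu_i-\nu_j$
form an open subset of a space of dimension $p^2$, and $UP_0$ represents the same plant.

The map $(A,B,C,U)\mapsto UP_0$ has fibers of dimension at most $n^2$, since minimal realizations are
unique up to similarity. Its image thus has dimension $n(m+p)+p^2=\dim\HH$. Hence
$UP_0\in\mathcal U$ is a nonempty Zariski open condition on $(A,B,C,U)$. For a generic real plant,
it holds for some real $U$.
\end{proof}

Consider pairs $\cK=(X,K)$, where $X$ is a constant $p\times p$ matrix and $K(s)$ is an $m\times p$
matrix of degree at most two, with quadratic coefficient $K_\infty$. Put
\[
 F(s)=sD(s)X+N(s)K(s),\qquad H(\lambda)=\lambda D_\infty X+N_\infty K_\infty .
\]
Row $i$ of $F$ has degree at most $\nu_i+1$, and the coefficients of these degrees form $H(1)$.
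Therefore $(\det F,\det H)$ lies in the space $\mathbb T$ of pairs $(\chi,\phi)$ such that
$\deg\chi\le n+p$, $\deg\phi\le p$, and the coefficient of $s^{n+p}$ in $\chi$ is $\phi(1)$. This
space has dimension $n+2p+1$.

Suppose that $P$ represents a plant and $X$ is invertible. Define gains by
$KX^{-1}=K_Ds^2+K_Ps+K_I$. Then
\begin{equation}
 \det H(\lambda)=\det(D_\infty X)\det(\lambda I+M_D),\qquad
 \det F(s)=\det H(1)\det(sI-\Aid),
 \label{eq:FH}
\end{equation}
where the second identity follows from \eqref{eq:ideal} when $\det H(1)\ne0$.

\begin{lemma}
\label{lem:dependent}
The following statements hold for generic real $P$.
\begin{enumerate}
\item If $\nu\le3m-2$, there is a real $\cK$ with $X$ invertible at which the first row of $F$
vanishes and the differential of $\cK\mapsto\det F$ is onto the polynomials of degree at most $n+p$.
\item If $\nu\le3m-3$, there is a real $\cK$ at which the first rows of $F$ and $H$ vanish and the
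differential of $\cK\mapsto(\det F,\det H)$ is onto $\mathbb T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $[d\ \,b]$ be the first row of $P$. The vanishing conditions are the linear equations
$s\,dX+bK=0$ and, in part 2, also $d_\infty X=0$. They are independent on the Zariski open set of $P$
where $k\mapsto bk$ maps vectors of degree at most two onto the polynomials of degree at most
$\nu+1$, and where $d_\infty\ne0$ in part 2. Over this set the solutions $(P,\cK)$ form a vector
bundle, in which the remaining requirements are Zariski open. The bundle projection is open, and real
points are Zariski dense in the fiber over a real $P$. It is therefore enough to find one example.

Take $b_j=s^{\min\{3(j-1),\,\nu-1\}}$ for $j=1,\dots,m$. The map $k\mapsto bk$ is onto because
$\nu\le3m-2$. Choose independent vectors $u_2,\dots,u_p\in\ker b(0)$ and independent vectors
$v_2,\dots,v_p\in\ker b_\infty$. For part 1, take
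\[
 X=I,\qquad K=[0,u_2,\dots,u_p],\qquad d=-bK/s .
\]
For part 2, the inequality $3m>\nu+2$ gives a vector $k_1\ne0$ of degree at most two with $bk_1=0$.
After multiplication by a power of $s$, its degree is exactly two. Put $k_j=u_j+s^2v_j$ for $j\ge2$,
and take
\[
 X=\diag(0,I_{p-1}),\qquad K=[k_1,\dots,k_p],\qquad d=[s^\nu,-bk_2/s,\dots,-bk_p/s].
\]
Here $d_\infty=[1,0,\dots,0]$. In both parts the vanishing conditions hold.

Let $F'$ and $H'$ consist of rows $2,\dots,p$ of $F$ and $H$. The stacked matrix $[sX;K(s)]$ has rank
at least $p-1$ at every point of $\C\cup\{\infty\}$, and rank $p$ with finitely many exceptions. At
infinity we use the leading coefficients $[X;K_\infty]$. In part 2 the same holds for
$[\lambda X;K_\infty]$, whose value at infinity is $[X;0]$. At a point of rank $p$, loss of row rank
of $F'$ or $H'$ has codimension two in the remaining rows of $P$. At an exceptional point it has
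positive codimension. We can thus choose these rows so that $F'$, and in part 2 also $H'$, has full
row rank everywhere, including infinity.

Such a matrix is a minimal basis \cite{Forney}. That is, every polynomial vector in its rational row
span is a polynomial combination of its rows, and the degree of the combination is the largest degree
of its terms. The differential is
\[
 (f,\varphi)\mapsto\bigl(\det[f;F'],\ \det[\varphi;H']\bigr),
\]
where $f$ and $\varphi$ are the variations of the first rows. In part 1, $f$ is an arbitrary row of
degree at most $\nu+1$. We have $\det[f;F']=0$ exactly when $f$ is a constant combination of the rows
of $F'$ with $\nu_i=\nu$. There are $p(\nu+1)-n-1$ such rows, so the rank is
\[
 p(\nu+2)-\bigl(p(\nu+1)-n-1\bigr)=n+p+1 .
\]
In part 2, $\varphi$ is in addition an arbitrary row of degree at most one such that $\varphi(1)$ is
the coefficient of $s^{\nu+1}$ in $f$. This adds $p$ dimensions to the domain. In the kernel,
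$\varphi$ is a constant combination of the rows of $H'$. It is determined by $f$, because $H'(1)$ has
full row rank. The rank is therefore $n+2p+1$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:assign}.}
The assumption $n<\nbd$ means $\nu\le3m-3$. By Lemmas~\ref{lem:fraction} and~\ref{lem:dependent} and
the implicit function theorem, the real map $\cK\mapsto(\det F,\det H)$ covers a neighborhood of zero
in $\mathbb T$. Scaling one column of $\cK$ scales both determinants, so the map is onto. Choose a
preimage of $(\phi(1)\chi,\phi)$. The coefficient of $\lambda^p$ gives $\det(D_\infty X)=1$, so $X$
is invertible. Now \eqref{eq:FH} gives both identities. The last assertion follows from
\cite[Th.~2]{LWZ}. \qed

\emph{Proof of Theorem~\ref{thm:ideal}.1.}
Here $\nu\le3m-2$. For small $\eta\ne0$, Lemma~\ref{lem:dependent} gives a real $\cK$ with $X$
invertible and $\det F=\eta\chi$, where $\chi$ is the prescribed polynomial. Then $\det H(1)=\eta$,
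and \eqref{eq:FH} applies. \qed

\section{Proofs of Obstruction Results}
\label{app:obstruct}

\subsection{Reduction to a Limit Problem}

For a real $m\times p$ matrix $K(\sigma)$ of degree at most two, let
$\omega(K)=(\wedge^jK)_{j=0}^p$ be the list of its compound matrices, with $\wedge^0K=1$. Component
$j$ has degree at most $2j$. Let $Z$ be the closure of the set of vectors $\omega(K)/\|\omega(K)\|$,
for any fixed norm on the coefficients. The set $Z$ is compact, and $\omega_0\ge0$ on $Z$.

For a plant $\theta=(A,B,C)$ and $\omega\in Z$, put $\alpha(\sigma)=\det(\sigma I-A)$ and
\[
 \psi_j=\alpha\,\tr\bigl((\wedge^jG)\,\omega_j\bigr),\qquad \psi=\sum_{j=0}^p\psi_j .
\]
The entries of $\alpha\wedge^jG$ are minors of the system matrix and have degree at most $n-j$.
Hence $\psi_j$ is a polynomial of degree at most $n+j$ that depends continuously on
$(\theta,\omega)$. Let $\phi_j$ be its coefficient of $\sigma^{n+j}$, so that $\phi_0=\omega_0$. For
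$\omega=\omega(K)/\|\omega(K)\|$ and any scalar $w$,
\begin{equation}
 \alpha\det(wI+GK)=\|\omega(K)\|\sum_{j=0}^pw^{p-j}\psi_j .
 \label{eq:expand}
\end{equation}
Consider the two conditions
\begin{align}
 &\psi\ \text{is constant},\label{eq:S}\\
 &\psi(0)\ge0,\qquad \phi_1=\dots=\phi_p=0.\label{eq:F}
\end{align}

\begin{proposition}
\label{prop:limit}
If $n>\nbd$, there is a real plant for which no $\omega\in Z$ satisfies both \eqref{eq:S} and
\eqref{eq:F}. If $n>\nid$, there is a real plant for which no $\omega\in Z$ satisfies \eqref{eq:S}.
\end{proposition}

We first deduce the theorems from this proposition.

\emph{Proof of Theorem~\ref{thm:obstruct}.}
Let $\theta$ be the plant in the first statement of Proposition~\ref{prop:limit}. Let
$\mathcal U_\varepsilon$ be the open set of plants $(I+\varepsilon A',B',C')$ with
$\|(A',B',C')-\theta\|<\varepsilon$. Suppose that, for every $\varepsilon>0$, some plant in
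$\mathcal U_\varepsilon$ is stabilized by some gains at some $h\le\bar h$. All estimates below are
for $\varepsilon\to0$ and are uniform in $h$ and in the gains.

Substitute $\lambda=e^h(1+\varepsilon h\sigma)$ in \eqref{eq:sampled}, and put
\[
 \hat\theta=\Bigl(\frac{e^{\varepsilon hA'}-I}{\varepsilon h},\ \frac{\Gamma_hB'}{e^h-1},\ C'\Bigr),
 \qquad \beta=\frac h{1-e^{-h}},\qquad
 w=(1+\varepsilon h\sigma)(1+\varepsilon\beta\sigma).
\]
Then $\hat\theta\to\theta$, $1\le\beta\le1+\bar h$, and $\lambda(\lambda-1)=e^h(e^h-1)w$. Absorb the
scalar factors into $R_h$ to obtain a real matrix $K(\sigma)$ of degree at most two. By
\eqref{eq:expand}, the characteristic polynomial is a positive multiple of
\[
 \Psi(\sigma)=\sum_{j=0}^pw^{p-j}\psi_j ,
\]
where $\psi_j$ is formed from $\hat\theta$ and $\omega=\omega(K)/\|\omega(K)\|$. The coefficients of
all $\psi_j$ are bounded. Pass to a sequence along which $\omega$ converges in $Z$.

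Every root has $|\lambda|<1$, and so $|\sigma|\ge1/(\varepsilon\beta)$. Writing
$\Psi=\Psi(0)\prod_i(1-\sigma/\sigma_i)$ shows that the nonconstant coefficients of $\Psi$ tend to
zero. The real roots $\sigma_i$ are negative and the leading coefficient is positive, so $\Psi(0)>0$.
Since $w\to1$, the limit satisfies \eqref{eq:S} and $\psi(0)\ge0$.

Next put $\zeta=\varepsilon h\sigma$ and $\tilde\psi_j(\zeta)=(\varepsilon h)^{n+j}\psi_j(\sigma)$.
The polynomial $\tilde\psi_j$ has bounded coefficients, and its coefficient of $\zeta^{n+j}$ is
$\phi_j$. We have
\begin{equation}
 h^p(\varepsilon h)^n\Psi=\sum_{j=0}^p\varepsilon^{-j}
 \bigl[(1+\zeta)(h+\beta\zeta)\bigr]^{p-j}\tilde\psi_j(\zeta).
 \label{eq:zeta}
\end{equation}
Term $j$ has degree at most $n+2p-j$. The leading coefficient $\beta^p\omega_0$ is bounded, and all
roots satisfy $|\zeta|\le2$. Hence every coefficient of \eqref{eq:zeta} is bounded. For $j\ge1$, the
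coefficient of $\zeta^{n+2p-j}$ is $\varepsilon^{-j}\beta^{p-j}\phi_j+O(\varepsilon^{1-j})$, and
therefore $\phi_j=O(\varepsilon)$. The limit thus also satisfies \eqref{eq:F}, which contradicts the
choice of $\theta$. \qed

\emph{Proof of Theorem~\ref{thm:ideal}.2.}
Form $\mathcal U_\varepsilon$ from the plant in the second statement of
Proposition~\ref{prop:limit}, and substitute $s=1+\varepsilon\sigma$ in \eqref{eq:ideal}. This gives
$\Psi$ as above, with $w=1+\varepsilon\sigma$. For a stable well-posed loop, $\Psi$ is nonzero and
its roots satisfy $|\sigma|\ge1/\varepsilon$. If every $\mathcal U_\varepsilon$ contained an ideally
stabilizable plant, a limit point $\omega\in Z$ would satisfy \eqref{eq:S}. \qed

\subsection{Dimensions of Sets of Singular Polynomial Matrices}

Dimensions are now taken over $\C$, and all sets counted are constructible. Every vector bundle on
the projective line is a direct sum of line bundles $\cO(a)$ \cite{OSS}. We call the integers $a$
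its \emph{indices}; its degree is their sum. The bundle $\cS(k)$ has the indices of $\cS$ increased
by $k$. A map from $\cS=\bigoplus\cO(a_j)$ to $\cV=\bigoplus\cO(b_i)$ is a polynomial matrix $F$ with
$\deg F_{ij}\le b_i-a_j$. Its value $F_\infty$ at infinity consists of the coefficients of these
degrees. It embeds $\cS$ as a subbundle if it is injective at every point. The dimensions of
$\operatorname{Hom}$ and $\operatorname{Ext}^1$ are
\[
 \hom(\cS,\cV)=\sum_{i,j}(b_i-a_j+1)_+,\qquad \ext(\cS,\cV)=\sum_{i,j}(a_j-b_i-1)_+ .
\]
Their difference is
$\langle\cS,\cV\rangle\triangleq\rk\cS\,\rk\cV+\rk\cS\,\deg\cV-\rk\cV\,\deg\cS$.
We use three standard facts.
\begin{itemize}
\item[(B1)] If $\cS\to\cV$ is generically injective, the largest index of $\cS$ is at most that of
$\cV$. If it is generically surjective, the same holds for the least indices.
\item[(B2)] If $\cS\subset\cE$ is a subbundle and $\ext(\cE/\cS,\cV)=0$, then every map $\cS\to\cV$
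extends to $\cE$.
\item[(B3)] Given a $\kappa$-dimensional subspace of one fiber of $\cS$, there is a bundle $\cS'$ of
degree $\deg\cS+\kappa$, with $\cS\subset\cS'\subset\cS(1)$ as sheaves, such that a map annihilates
this subspace exactly when it extends to $\cS'$.
\end{itemize}
In matrix terms, (B3) divides $\kappa$ column combinations by their common zero. By (B1), this does
not lower the least index of the source, and it raises the largest index of the kernel of the map by
at most one.

\begin{lemma}
\label{lem:singular}
Let $\cS$ and $\cV$ have rank $q\ge1$, let the indices of $\cV$ differ by at most one, and let
$\ell=\deg\cV-\deg\cS\ge0$.
\begin{enumerate}
\item The maps $F:\cS\to\cV$ with $\det F\equiv0$ and $\ext(\ker F,\cS)=0$ form a set of dimension at
most $q^2+(q-1)\ell-1$.
\item The maps whose determinant is a nonzero constant form a set of dimension at most
$q^2+(q-1)\ell$.
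\item If $M\in\C^{q\times q}$ has a kernel of dimension $\kappa\ge1$, then the matrices $\Xi$ with
$\det(\lambda\Xi+M)\equiv0$ have codimension at least $q-\kappa+1$ in $\C^{q\times q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Let $\cR=\ker F$ have rank $r\ge1$. The quotient $\cS/\cR$ injects into $\cV$. By (B1), only
finitely many lists of indices occur for $\cR$, and $\ext(\cS/\cR,\cV)=0$. The subbundles with a
given list form a family of dimension at most
\[
 \hom(\cR,\cS)-\hom(\cR,\cR)\le\langle\cR,\cS\rangle-r^2 .
\]
For each subbundle that occurs, $F$ lies in a space of dimension
$\hom(\cS/\cR,\cV)=\langle\cS,\cV\rangle-\langle\cR,\cV\rangle$. The sum is at most
$q^2+q\ell-r\ell-r^2$, which gives the bound.

2) If $\ell=0$, then $F$ is an isomorphism, and $\hom(\cV,\cV)=q^2$. If $\ell\ge1$, then $F_\infty$
annihilates a line. The line has $q-1$ parameters, and (B3) reduces $\ell$ by one. The bound follows
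by induction.

3) Consider all pencils whose constant term annihilates $\ker M$. After a change of basis and
division of $\kappa$ columns by $\lambda$, they are the maps
$\cO^\kappa\oplus\cO(-1)^{q-\kappa}\to\cO^q$. The kernel condition of part 1 holds by (B1), so the
singular ones have dimension at most $q^2+(q-1)(q-\kappa)-1$. The constant terms with kernel exactly
$\ker M$ form one orbit under left multiplication, of dimension $q(q-\kappa)$. Subtracting this
number bounds the fiber over $M$ by $q^2-(q-\kappa+1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}

Adding a disconnected state with eigenvalue zero multiplies $\psi$ by $\sigma$ and leaves each
$\phi_j$ unchanged. If $\sigma\psi$ is constant, then $\psi=0$. Both statements therefore pass from
$n$ to $n+1$. It remains to treat $n=\nbd+1$, which we call the digital case, and $n=\nid+1$, which
we call the ideal case.

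We choose plants with
\begin{equation}
 G(0)=0,\qquad \alpha(0)<0 .
 \label{eq:block}
\end{equation}
Then $\psi(0)=\alpha(0)\omega_0$. Since $\omega_0\ge0$, conditions \eqref{eq:S} and \eqref{eq:F}
together imply
\begin{equation}
 \omega_0=0,\qquad \psi\equiv0,\qquad \phi_0=\phi_1=\dots=\phi_p=0 .
 \label{eq:null}
\end{equation}

\emph{The digital case with $p=1$.}
Take $G=(\sigma,\sigma^4,\dots,\sigma^{3m-2})/(\sigma^{3m-1}-1)$. If $\omega_0=0$, then the $3m$
coefficients of $\omega_1$ multiply distinct powers of $\sigma$ in $\psi$. Thus \eqref{eq:null}
forces $\omega=0$, which is not in $Z$.

\emph{The digital case with $m=p=2$.}
Here $n=9$. Let $T(\sigma)$ be a real $2\times2$ matrix of degree seven. Its values at the seven
points $0,1,\dots,5,\infty$ can be prescribed freely. Choose rank-one values at $1,\dots,5$, and
choose the other two so that $\det T(0)\det T_\infty>0$. With $g=\prod_{i=1}^5(\sigma-i)$, write
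$\det T=(\det T_\infty)\,g\,\alpha$. Then $\alpha$ is monic of degree nine and $\alpha(0)<0$. The
denominators of all minors of $G=\sigma T/\alpha$ divide $\alpha$, so $G$ has a realization with
characteristic polynomial $\alpha$. It satisfies \eqref{eq:block}.

Assume \eqref{eq:null}. The identity $\det\omega_1=\omega_0\omega_2$ holds on $Z$, so
$\det\omega_1\equiv0$. Moreover,
\[
 0=\psi=\sigma\tr(T\omega_1)+(\det T_\infty)\,\sigma^2g\,\omega_2 .
\]
Hence $\omega_1\ne0$, since otherwise $\omega=0$. Together with $\phi_1=0$, this identity shows that
$\tr(T\omega_1)$ vanishes at all seven points.

A nonzero singular $2\times2$ matrix of degree at most $k$ is a polynomial column times a polynomial
row. Up to scale, such matrices form a family of dimension $2k+2$. Suppose that $\omega_1$ vanishes
at exactly $j$ of the seven points. Then $j\le2$, and $\omega_1$ lies in a family of dimension at
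most $6-2j$. At each of the other $7-j$ points it imposes a nontrivial condition on the freely chosen
value of $T$. Since $7-j>6-2j$, generic values admit no such $\omega_1$. The real values satisfying
the sign condition are Zariski dense, so a suitable $T$ exists.

\emph{All remaining cases.}
These are the digital case with $m\ge3$ and $p\ge2$, and the ideal case. In each of them,
\begin{equation}
 \nu\ge2m+1,\qquad n\ge m(2p+1).
 \label{eq:large}
\end{equation}

\emph{Step 1: The plants.}
Put $\HH_0=\{P\in\HH:N(0)=0\}$ and
\[
 \cE=\cO(-2)^p\oplus\cO^m,\qquad \cV=\bigoplus_{i=1}^p\cO(\nu_i-1).
\]
Each $P\in\HH_0$ is a map $\cE\to\cV$ with value $[0\ \,N_\infty]$ at infinity. The symbol $D_\infty$
keeps its meaning from Appendix~\ref{app:assign}. We restrict $P$ by three Zariski open conditions:
$D_\infty$ is invertible, $N_\infty$ has rank $p$, and $P$ annihilates no nonzero map
$\cO(-2p)\to\cE$. The third says that
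\begin{equation}
 \text{all indices of }\ker P\text{ are at most }-2p-1 .
 \label{eq:kernel}
\end{equation}

To see that it can be met, choose pairwise coprime monic polynomials $g_{ij}$ with $g_{ij}(0)\ne0$.
By \eqref{eq:large}, their degrees can be taken at least two, with row sums $\nu_i$ and column sums
at least $2p+1$. Let $D$ be diagonal with $D_{ii}=\prod_jg_{ij}$, and let
$N_{ij}=\sigma D_{ii}/g_{ij}$. If $D\xi+Nk=0$ for polynomial vectors $\xi$ and $k$, then $g_{ij}$
divides $k_j$ for all $i,j$. So $\deg k\le2p$ forces $k=0$ and $\xi=0$.

\emph{Step 2: The limit controllers.}
Up to sign, the entries of $\omega(K)$ are the maximal minors of $[I;K]:\cO(-2)^p\to\cE$. Each
$\omega\in Z$ is therefore a nonzero map $\cO(-2p)\to\wedge^p\cE$ satisfying the Pl\"ucker relations.
It determines a $p$-dimensional subspace over $\C(\sigma)$, and hence a subbundle
\[
 Q=\begin{bmatrix}X\\Y\end{bmatrix}:\ \cS=\bigoplus_{j=1}^p\cO(-a_j)\longrightarrow\cE,
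 \qquad a_j\ge0 .
\]
Column $j$ of $X$ has degree at most $a_j-2$, and column $j$ of $Y$ has degree at most $a_j$. The map
$\omega$ factors through $\wedge^p\cS$. Thus $\omega$ is the vector of minors of $Q$ times a nonzero
polynomial $g$ of degree at most
\[
 c\triangleq2p-\textstyle\sum_ja_j\ge0 .
\]

Now put $F=PQ$ and $\Xi=D_\infty X_\infty$, and note that $F_\infty=N_\infty Y_\infty$. The
Cauchy--Binet formula gives
\[
 \omega_0=g\det X,\qquad \psi\det D_\infty=g\det F,
\]
and, when $c=0$,
\[
 \det D_\infty\sum_{j=0}^p\phi_j\lambda^{p-j}=g\det(\lambda\Xi+F_\infty).
\]
Indeed, both sides of each identity are linear functions of $\omega$ that agree on every $\omega(K)$.
Under \eqref{eq:block}, it is therefore enough to exclude the following pairs $(Q,P)$.
\begin{itemize}
\item Type I: $\det X\equiv0$ and $\det F\equiv0$. In the digital case with $c=0$, we also require
$\det(\lambda\Xi+F_\infty)\equiv0$.
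\item Type II, in the ideal case only: $c=0$, and $\det X$ and $\det F$ are nonzero constants.
\end{itemize}
Type II corresponds to $\omega_0\ne0$. In that case $c=0$ because $\deg\det X\le-c$.

\emph{Step 3: The number of controller parameters.}
Fix the integers $a_j$, $\tau_0=\dim\ker X(0)$, and $\tau_\infty=\dim\ker X_\infty$. There are
finitely many choices. Let $\Delta$ be the dimension of the set of such $Q$, minus $\hom(\cS,\cS)$.
Let $t_0$ and $t_1$ count the $a_j$ equal to $0$ and $1$, and put $t=t_0+t_1$. Since
$\sum(a_j-1)_+=p-c+t_0$ and $\sum(a_j-2)_+=2t_0+t_1-c$, we have
\begin{align*}
 \hom(\cS,\cE)&=p(p-c+t_0)+m(3p-c),\\
 \hom(\cS,\cS)&=p^2+\sum_{i,j}(a_i-a_j-1)_+\ \ge\ p^2+t_0(p-c+t_0)+t_1(2t_0+t_1-c).
\end{align*}
The difference is at most $3mp-c(m+p-t)-t^2$. In particular, $\Delta\le3mp$ for type II.

For type I, both $\tau_0$ and $\tau_\infty$ are positive. Let $\tau$ be the larger one. At any given
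point, $X$ has $t$ zero columns and its other columns take arbitrary values. So $\tau\ge t$, and a
kernel of dimension $\tau$ has codimension $\tau(\tau-t)$. Also
\[
 t^2+\tau(\tau-t)\ge2\tau-1\ge\tau_0+\tau_\infty-1 .
\]
The first inequality is immediate for $\tau=1$. For $\tau\ge2$, its left side is at least
$3\tau^2/4\ge2\tau-1$. Thus, for type I,
\begin{equation}
 \Delta\le3mp-cm-\tau_0-\tau_\infty+1 .
 \label{eq:Delta}
\end{equation}

\emph{Step 4: A submersion.}
Fix $X$. Let $\mathbb L$ be the linear space of pairs $(\Xi,F)$, with $\Xi\in\C^{p\times p}$ and
$F:\cS\to\cV$, such that $\Xi$ annihilates $\ker X_\infty$ and $F(0)$ annihilates $\ker X(0)$. Since
$N(0)=0$, the map $(Y,P)\mapsto(\Xi,F)$ takes values in $\mathbb L$. We claim that its differential
is onto whenever $Q$ is a subbundle and $N_\infty$ has rank $p$.

Entry $(i,j)$ of $F$ has degree at most $\nu_i+a_j-1$. We match a prescribed variation in five
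stages, each of which preserves what was matched before.
\begin{enumerate}
\item A variation of $D_\infty$ matches $\delta\Xi$.
\item A variation of $Y_\infty$ matches $\delta F_\infty$, because $N_\infty$ is onto.
\item Consider the coefficients of degree $\nu_i+a_j-2$. The columns of $Y$ with $a_j=0$ are constant
and independent, because the corresponding columns of $X$ vanish. These columns of $\delta F$ are
matched by varying the coefficients of degree $\nu_i-2\ge1$ in $N$. The other columns are then
matched by varying the coefficients of degree $a_j-1$ in $Y$.
\item A constant variation of $D$ matches $\delta F(0)$, because $F(0)=D(0)X(0)$.
\item The remainder is $\sigma\tilde F$ with $\tilde F:\cS\to\cV(-3)$. The bundle $\cE/\cS$ has rank
$m$, degree $-c$, and indices at least $-2$. Its indices are thus at most $2m-2$, and
\eqref{eq:large} gives $\ext(\cE/\cS,\cV(-3))=0$. By (B2), $\tilde F=\tilde PQ$ for some
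$\tilde P:\cE\to\cV(-3)$. The variation $\delta P=\sigma\tilde P$ lies in $\HH_0$ and does not change
$D_\infty$.
\end{enumerate}

\emph{Step 5: The number of conditions.}
Let $\gamma$ be the least codimension in $\mathbb L$, over the $X$ considered, of the set of pairs
$(\Xi,F)$ arising from the given type. Put $\ell=\deg\cV-\deg\cS=n+p-c$. The component $F$ ranges
over a space of dimension $p^2+p(\ell-\tau_0)$. For type II we have $\tau_0=0$, and
Lemma~\ref{lem:singular}.2 gives
\[
 \gamma\ge n+p>3mp\ge\Delta .
\]

For type I, consider those $F$ for which $F_\infty$ annihilates a fixed subspace of dimension
$\kappa\ge0$. Apply (B3) at $0$ and at infinity. The new source has indices at least $-2p$. By
\eqref{eq:kernel} and (B1), the new kernel has indices at most $-2p+1$. Lemma~\ref{lem:singular}.1
therefore applies, with degree difference $\ell-\tau_0-\kappa\ge n-3p\ge0$. It shows that these $F$
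have codimension at least
\begin{equation}
 \ell-\tau_0+1+(p-1)\kappa .
 \label{eq:codim}
\end{equation}
Taking $\kappa=0$ and using \eqref{eq:Delta} gives
\[
 \gamma-\Delta\ge n+p-3mp+c(m-1)+\tau_\infty .
\]
This is positive in the ideal case. In the digital case with $c\ge1$, it is at least $m-p+1>0$.

The digital case with $c=0$ remains, and here the fast pencil is needed. We show that
\begin{equation}
 \gamma\ge\ell-\tau_0+1+q,\qquad q\triangleq p-\tau_\infty .
 \label{eq:gamma}
\end{equation}
Suppose first that $F_\infty$ annihilates a line in $\ker X_\infty$. The line has $\tau_\infty-1$
parameters, so \eqref{eq:codim} with $\kappa=1$ gives \eqref{eq:gamma}.

Otherwise $F_\infty$ is injective on $\ker X_\infty$. Let $\kappa=\dim\ker F_\infty$, so that
$1\le\kappa\le q$. This kernel has $\kappa(p-\kappa)$ parameters. By \eqref{eq:codim}, such $F$ have
codimension at least $\ell-\tau_0+1+\kappa(\kappa-1)$. For fixed $F$, the pencil
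$\lambda\Xi+F_\infty$ induces a singular $q\times q$ pencil
\[
 \C^p/\ker X_\infty\longrightarrow\C^p/F_\infty(\ker X_\infty).
\]
Its constant term has a kernel of dimension $\kappa$, and its linear term is a surjective linear
function of $\Xi$. Lemma~\ref{lem:singular}.3 adds codimension $q-\kappa+1$. The total is at least
$\ell-\tau_0+1+q+(\kappa-1)^2$, which proves \eqref{eq:gamma}. Together with \eqref{eq:Delta}, this
gives
\[
 \gamma-\Delta\ge n+2p-3mp=1 .
\]

\emph{Step 6: Conclusion.}
Preimages under a submersion have no smaller codimension. For each choice in Step 3, the pairs
$(Q,P)$ to be excluded thus have dimension at most $\Delta+\hom(\cS,\cS)+\dim\HH_0-\gamma$. The
automorphism group of $\cS$ has dimension $\hom(\cS,\cS)$. It acts freely on these pairs and leaves
$P$ unchanged. Since $\gamma>\Delta$ in every case, the corresponding $P$ lie in a proper algebraic
subset of $\HH_0$.

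The real $P\in\HH_0$ with $\det D(0)/\det D_\infty<0$ form a nonempty Euclidean open set. One of them
avoids this algebraic subset and meets the conditions of Step 1. The plant it represents satisfies
\eqref{eq:block} and has the required property. \qed

\section{Proof of the Boundary Result}
\label{app:boundary}

Let $n=\nbd$, so that every $\nu_i$ equals $3m-2$. We return to the notation $\cK,F,H$ of
Appendix~\ref{app:assign}. Write $(\xi,k)\in\C^{p+3m}$ for a possible column of $\cK$. For
$v\in\C^p$, consider
\[
 L_v(\xi,k)=v^\top(sD\xi+Nk).
\]
This polynomial has $3m$ coefficients. Stack them with the $p$ forms
$\lambda D_\infty\xi+N_\infty k_\infty$ to obtain a square matrix. Its determinant has degree at most
$p$ in $\lambda$. It vanishes at $\lambda=1$, because the top coefficient of $L_v$ is
$v^\top(D_\infty\xi+N_\infty k_\infty)$. Write it as $(\lambda-1)\Theta_v(\lambda)$.

The polynomial $\Theta_v$ has degree at most $p-1$ and is homogeneous of degree $3m$ in $v$. If
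$\Theta_v\ne0$, then $\ker L_v$ has dimension $p$. For a basis $\cK_v$ of this kernel,
$\det F\equiv0$ and $\det H$ is a nonzero multiple of $(\lambda-1)\Theta_v$.

\begin{lemma}
\label{lem:theta}
For generic $P$, the polynomial $\Theta_v$ is nonzero for every $v\ne0$.
\end{lemma}

\begin{proof}
Restrict to those $P$ for which $D_\infty$, $N_\infty$, and $N(0)$ have rank $p$. Constant row
operations act transitively on $v$, which has $p-1$ parameters up to scale. It is thus enough to show
that $\Theta_v=0$ has codimension at least $p$ for $v=(1,0,\dots,0)^\top$.

Let $[d\ \,b]$ be the first row of $P$. Write the kernel of $b:\cO^m\to\cO(3m-3)$ as
$\cR=\bigoplus_{i=1}^{m-1}\cO(-\mu_i)$. Then $\sum\mu_i=3(m-1)-c$, where $c$ is the degree of the
common factor of the entries of $b$. The rows $b$ with given $\mu_i$ have dimension at most
$\hom(\cR,\cO^m)-\hom(\cR,\cR)+c+1$. Their codimension is therefore at least
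\[
 c(m-1)+\sum_{i,j}(\mu_i-\mu_j-1)_+ .
\]
If some $\mu_j\le1$, then $m\ge2$ and the sum is at least $\sum_{i\ne j}(\mu_i-2)\ge m-c$. The
codimension is then at least $m\ge p$, as required. Otherwise, let $r\le m-1$ be the number of
$\mu_j$ equal to two. The sum is at least $r\sum_i(\mu_i-3)_+=r(r-c)$, so the codimension is at least
$r^2$.

Fix a row $b$ of the second kind, and fix $D_\infty$. Let $W$ be the space of polynomials of degree
at most $3m-2$, modulo those of the form $bk$ with $\deg k\le1$. Then $\dim W=m-1$. Define
\begin{align*}
 \mathsf B&:\ker b_\infty\to W, & \mathsf Bk_\infty&=[s^2bk_\infty],\\
 \mathsf D&:\ker d_\infty\to W, & \mathsf D\xi&=[s\,d\xi],\\
 \mathsf J&:\ker b_\infty\to\ker d_\infty, & \mathsf Jk_\infty&=D_\infty^{-1}N_\infty k_\infty .
\end{align*}
The map $\mathsf B$ has a kernel of dimension $r$, and $\mathsf J$ is onto. Since $b(0)\ne0$, every
class in $W$ contains a multiple of $s$. Hence $(\mathsf D,\mathsf J)$ is a surjective linear
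function of the coefficients of $P$ that have not been fixed.

Suppose that $\Theta_v=0$. For each $\lambda\ne0,1$, the stacked matrix has a nonzero kernel vector
$(\xi,k)$. The top coefficient of $L_v$ and the first of the $p$ forms give
$d_\infty\xi=b_\infty k_\infty=0$. Then $\xi=-\lambda^{-1}\mathsf Jk_\infty$, and $k_\infty\ne0$
because all $\mu_i\ge2$. Thus the pencil $\mathsf B-\lambda^{-1}\mathsf D\mathsf J$ is singular. This
is impossible for $m=1$, since $\ker b_\infty=0$.

For $m\ge2$ and fixed $\mathsf J$, these pencils are the maps
$\cO^{m-p}\oplus\cO(-1)^{p-1}\to\cO^{m-1}$. By Lemma~\ref{lem:singular}.1, the singular triples
$(\mathsf B,\mathsf D,\mathsf J)$ have codimension at least $p$. The maps $\mathsf B$ with kernel of
dimension $r$ form one orbit under changes of bases, of codimension $r^2$. So for our fixed
$\mathsf B$, the singular pairs $(\mathsf D,\mathsf J)$ have codimension at least $p-r^2$. Adding the
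codimension of $b$ gives at least $p$.
\end{proof}

\emph{Proof of Proposition~\ref{prop:boundary}.}
By Lemma~\ref{lem:fraction}, a generic plant is represented by a real $P$ satisfying
Lemmas~\ref{lem:dependent}.1 and~\ref{lem:theta}. Call $v$ regular if the differential of
$\cK\mapsto\det F$ is onto at $\cK_v$. The first coordinate vector is regular, so the irregular $v$
form a projective set of dimension at most $p-2$. The real monic polynomials of degree $p-1$ with
all roots in the open unit disk form an open set of dimension $p-1$. We can therefore choose one of
them, $\phi_*$, that is proportional to $\Theta_v$ for no irregular $v$.

If $m$ is odd, then $v\mapsto\Theta_v$, taken modulo $\R\phi_*$, is a continuous odd map from the
real sphere $S^{p-1}$ to $\R^{p-1}$. By the Borsuk--Ulam theorem, it has a zero. For $p=1$, any
$v\ne0$ is a zero. In either case we obtain a real regular $v$ for which $\Theta_v$ is a nonzero
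multiple of $\phi_*$. At a real basis $\cK_v$, the polynomial $\det H$ has degree $p$. Hence $X$ is
invertible and
\[
 \det(\lambda I+M_D)=(\lambda-1)\phi_*(\lambda).
\]

Let $\chi$ be the prescribed polynomial. For small real $\eta$ of either sign, there is a real $\cK$
near $\cK_v$ with $\det F=\eta\chi$, and so $\det H(1)=\eta$. By \eqref{eq:FH}, we can choose the
sign so that $\det(I+M_D)>0$, and then $\det(sI-\Aid)=\chi$. The $p-1$ roots of
$\det(\lambda I+M_D)$ near those of $\phi_*$ stay in the open unit disk. The remaining root is real
and close to one. It is less than one because $\phi_*(1)>0$ and $\det(I+M_D)>0$. Thus
$\rho(M_D)<1$. \qed

\end{document}
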